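# MATRIX-VALUED NEVANLINNA-PICK INTERPOLATION WITH COMPLEXITY CONSTRAINT: BOUNDARY AND TANGENTIAL CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blomqvist, Lindquist and Nagamune parameterized a class of matrix-valued interpolants of low degree by their spectral zeros, assuming that full matrix values are prescribed in the open unit disc. We extend their theorem to points of arbitrary multiplicity in the closed disc. If the Pick matrix of the interior points and the Hermitian parts of the boundary values are positive definite, each stable scalar numerator of admissible degree determines exactly one interpolant. It is obtained by convex optimization and depends analytically on the data. We then consider two-sided tangential problems in the closed disc with $N$ conditions and one additional full matrix condition. If such a problem has a strictly contractive rational solution, it has one of McMillan degree at most $N$ whose spectral zeros lie among any $N$ preassigned points outside the closed disc. This second result asserts existence only, and allows complex coefficients.

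## 1. Introduction

Many design problems in robust control and circuit theory ask for an analytic matrix function that meets interpolation conditions and is positive real or contractive. The function is to be implemented as a linear system, so its McMillan degree should be small. In the classical parameterization of all solutions [1], the degree is hard to control once the free parameter is nonconstant.

For scalar functions and interior points, the solutions of generic minimal degree are described by their spectral zeros. Existence for every choice of zeros is due to Georgiou [9, 10], uniqueness was proved in [5, 11], and a convex optimization procedure was given in [4]. Blomqvist, Lindquist and Nagamune [3, Theorems 4.1 and 4.2] carried this theory over to matrix functions whose spectral density has a scalar numerator. They assume that the points are interior and that no condition is tangential. Both assumptions fail in their own control example [3, Remarks 2.2, 2.3 and 7.1].

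Later work has relaxed other hypotheses. For interior points, existence with a matrix numerator is proved in [9, 18], and uniqueness for special numerators in [8]; see also [6]. Takyar and Georgiou [16] relate interpolants for one-sided interior data to spectral zeros with general Jordan structure. Kuroiwa [13] extends the entropy approach to two-sided data. The closest work on boundary points is that of Baratchart, Olivi and Seyfert [2], who prove existence and uniqueness for scalar functions by topological methods.

In this paper we first extend all parts of the theorem in [3] to the closed disc: existence, uniqueness, the primal and dual problems, and smooth dependence. No larger set of interpolation points is possible in general. We also allow spectral zeros on the circle. Secondly, we show that spectral zeros can be assigned one by one, within the degree bound $N$, in every two-sided tangential problem in the closed disc that has a strictly contractive rational solution. Multiplicities are arbitrary, and left and right points may coincide. We know of no earlier matrix version of [2], and of no such assignment theorem for two-sided data, even at interior points.

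Section 2 explains where the two kinds of conditions come from, and Section 3 formulates the problems. The results are stated in Section 4. They are proved in Section 5 for full matrix data and in Section 6 for tangential data. Section 7 contains an example, and two arguments are deferred to appendices.

## 2. Motivating examples from circuit theory and control

**2.1. Passive models from frequency samples.** Suppose that the impedance matrix of a strictly passive $\ell$-port is known at $n+1$ frequencies. After a conformal map, these data are matrices with positive definite Hermitian part at points of the unit circle. Theorem 4.1 will provide a strictly passive model of degree at most $\ell n$ that matches them exactly, with $n$ spectral zeros left for tuning.

**2.2. Sensitivity shaping.** The sensitivity functions of the internally stable loops around a square plant of full rank have the form $T_1-T_2XT_3$, where $X$ is stable and otherwise free [3, Section 2.2]. The zeros of $T_2$ and $T_3$ impose left and right tangential conditions. Strict properness of the plant puts left conditions on the boundary, and integrators put right conditions there. In [3] these are replaced by full matrix conditions at nearby interior points, which raises the degree bound. Theorem 4.4 applies to the conditions as they stand.

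## 3. The interpolation problems

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. Integrals are taken over $\mathbb T$ with respect to $d\theta/2\pi$. Let $\mathcal A$ be the ring of complex rational functions without poles in $\overline{\mathbb D}$. A square matrix over $\mathcal A$ is a *unit* if its determinant has no zero in $\overline{\mathbb D}$. We write $F^*(z)=\overline{F(1/\bar z)}^{\mathsf T}$ and $\Re F=(F+F^*)/2$. By the maximum principle, a unit that is unitary on $\mathbb T$ is constant.

**3.1. The class $\mathcal F_+(n)$.** Let $\mathcal C_+$ consist of the $F\in\mathcal A^{\ell\times\ell}$ with $\Re F>0$ on $\mathbb T$. Let $\mathcal Q_+$ be the set of $\ell\times\ell$ trigonometric polynomials of degree at most $n$ that are positive definite on $\mathbb T$. Let $\mathfrak S$ be the set of scalar polynomials $\rho$ of degree at most $n$ with $\rho(0)=1$ and no zero in $\overline{\mathbb D}$. Put
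$$\mathcal F(\rho)=\{F\in\mathcal C_+ : \Re F=|\rho|^2Q^{-1}\text{ on }\mathbb T\text{ for some }Q\in\mathcal Q_+\}.$$
The union of these sets over $\rho\in\mathfrak S$ is the class $\mathcal F_+(n)$ of [3]. Its members have McMillan degree at most $\ell n$.

**3.2. Full matrix data.** Given $z_0,\dots,z_n\in\overline{\mathbb D}$, not necessarily distinct, set $\omega(z)=\prod_{k=0}^n(z-z_k)$. We encode the prescribed values and derivatives by their Hermite interpolation polynomial $W$, an $\ell\times\ell$ matrix polynomial of degree at most $n$. An *interpolant* is an $F\in\mathcal C_+$ such that
$$F-W\in\omega\mathcal A^{\ell\times\ell}.\tag{3.1}$$
Let $\omega_\circ$ be the factor of $\omega$ formed by the points in $\mathbb D$.

**Definition 3.1.** The data $(\omega,W)$ are *positive* if $\Re W(x)>0$ at every zero $x\in\mathbb T$ of $\omega$, and
$$\int\frac{v^*(\Re W)v}{|\omega_\circ|^2}>0\tag{3.2}$$
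for every nonzero vector polynomial $v$ with $\deg v<\deg\omega_\circ$.

Condition (3.2) says that the generalized Pick matrix of the interior points is positive definite. It is void if there are none. Derivatives at boundary points are unrestricted.

**3.3. Tangential data.** Here it is convenient to work with contractive functions. Let $z_0\in\overline{\mathbb D}$. Let $\Theta_1$ and $\Theta_2$ be matrix polynomials of sizes $p\times p$ and $q\times q$ whose determinants have all their zeros in $\overline{\mathbb D}$, and set
$$N=\deg\det\Theta_1+\deg\det\Theta_2 .$$
Given $S_0\in\mathcal A^{p\times q}$, we seek $S$ with $\|S\|_\infty<1$ and
$$S-S_0\in(z-z_0)\,\Theta_1\mathcal A^{p\times q}\Theta_2.\tag{3.3}$$
The factors $\Theta_1,\Theta_2$ express $N$ tangential conditions, and $z-z_0$ expresses one further full matrix condition. Any solution can take the place of $S_0$, so solvability means that we may assume $\|S_0\|_\infty<1$. The *spectral zeros* of $S$ are the zeros, in the extended plane, of a unit $V$ with $V^*V=I-S^*S$.

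## 4. Main theorems

The entropy maximized in [3] is $\int P\log\det\Phi$, with $P=|\rho/\omega|^2$. If $\omega$ vanishes on $\mathbb T$, then $P$ is not integrable and the functional must be renormalized.

Fix positive data and $\rho\in\mathfrak S$. Let $\mathcal S(W)$ be the set of bounded, coercive densities $\Phi=\Re F$ with $F\in W+\omega H^2$, rational or not. Let
$$\mathcal Q_+(W)=\{Q\in\mathcal Q_+ : (Q\,\Re W-|\rho|^2I)/\omega\text{ is bounded on }\mathbb T\}.$$
Thus $Q$ must agree with $|\rho|^2(\Re W)^{-1}$ to order $\nu_x$ at each boundary point $x$ of multiplicity $\nu_x$. These constraints are affine, so $\mathcal Q_+(W)$ is convex.

It is also nonempty. Hermite interpolation, followed by taking the Hermitian part, meets the constraints. Adding a large multiple of $\prod_x|z-x|^{2\lceil\nu_x/2\rceil}I$ then gives positivity. The degree stays at most $n$ unless there are $n+1$ distinct boundary points. In that case take $\sum_k|\lambda_k|^2|\rho(z_k)|^2(\Re W(z_k))^{-1}$, where the $\lambda_k$ are the Lagrange polynomials.

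Fix any $Q_0\in\mathcal Q_+(W)$. For $X$ similar to a positive definite matrix, let
$$d(X)=\operatorname{tr}X-\log\det X-\ell .$$
This is nonnegative and vanishes only at $X=I$. Define
$$\mathbb I(\Phi)=-\int\frac{|\rho|^2}{|\omega|^2}\,d\!\left(\frac{Q_0\Phi}{|\rho|^2}\right),\tag{4.1}$$
$$\mathbb J(Q)=\int\frac{\operatorname{tr}\big((Q-Q_0)\Re W\big)-|\rho|^2\log\det(Q_0^{-1}Q)}{|\omega|^2}.\tag{4.2}$$
Here $-\mathbb I$ is a weighted Itakura-Saito divergence; compare [7]. A scalar integral of this type, with weight $|z-x|^{-2}$, appears in Richter and Sundberg's formula for the local Dirichlet integral [15].

For a matrix polynomial $R$ of degree at most $n$, let $M$ denote the remainder of $WR$ modulo $\omega$, and put
$$\Gamma(R)=\Re(R^*M).\tag{4.3}$$
Let $\mathcal R$ be the set of such $R$ that are units and satisfy $R(0)>0$.

**Theorem 4.1.** *Let $z_0,\dots,z_n\in\overline{\mathbb D}$. An interpolant exists if and only if the data are positive. In that case, for each $\rho\in\mathfrak S$, there is exactly one interpolant $F\in\mathcal F(\rho)$, and $\Re F$ is the unique maximizer of $\mathbb I$ over $\mathcal S(W)$. If $\omega$, $W$ and $\rho$ have real coefficients, so does $F$.*

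**Theorem 4.2.** *For positive data and $\rho\in\mathfrak S$, the functional $\mathbb J$ is strictly convex on $\mathcal Q_+(W)$ and has a unique minimizer $\hat Q$. Writing $\hat Q=RR^*$ with $R\in\mathcal R$, the interpolant of Theorem 4.1 is $F=MR^{-1}$. The polynomials $R$ and $M$ depend real-analytically on $(\omega,W,\rho)$. For fixed $\omega$ and $\rho$, reduction modulo $\omega$ is a diffeomorphism from $\mathcal F(\rho)$ onto the set of positive $W$.*

If all points are interior and $z_0=0$, then $\mathbb I$ and $\mathbb J$ differ by constants from the functionals of [3], whose dual variable is $Q/|\omega|^2$; this follows from Lemma 5.1. The two theorems therefore contain those of [3]. Every interpolant in $\mathcal F_+(n)$ is obtained, although different $\rho$ may give the same $F$ through cancellation, as happens for $W=I$.

The parameterization extends to the compact closure $\overline{\mathfrak S}$, in which zeros on $\mathbb T$ are allowed.

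**Theorem 4.3.** *For positive data and $\rho\in\overline{\mathfrak S}$, exactly one matrix polynomial $R$ of degree at most $n$ has the following properties:*

1. *$R(0)>0$, and $\det R$ has no zero in $\mathbb D$;*
2. *$\Gamma(R)=|\rho|^2I$ on $\mathbb T$;*
3. *the values of $F=MR^{-1}$ in $\mathbb D$ have nonnegative Hermitian part.*

*It depends continuously on $(\omega,W,\rho)$. At every $z_k$ with $\rho(z_k)\ne0$, the function $F$ is analytic and meets the interpolation conditions.*

The next theorem treats tangential data. In contrast to the theorems above, the spectral zeros need not come in groups of $\ell$.

**Theorem 4.4.** *In the setting of Section 3.3, suppose that $\|S_0\|_\infty<1$, and let $\zeta_1,\dots,\zeta_N\in\mathbb D$ be arbitrary. Then there are a function $S$ satisfying (3.3) and a unit $V$, both with complex coefficients, such that:*

1. *$S^*S+V^*V=I$, and in particular $\|S\|_\infty<1$;*
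2. *$\begin{bmatrix}S\\V\end{bmatrix}$ has McMillan degree at most $N$;*
3. *the zeros of $V$, counted with multiplicity, are among $1/\bar\zeta_1,\dots,1/\bar\zeta_N$;*
4. *$\det V=\chi^{-1}\prod_{j=1}^N(1-\bar\zeta_jz)$, where $\chi$ has no zero in $\overline{\mathbb D}$, and $\chi$, $\chi S$, $\chi V$ are polynomials of degree at most $N$.*

As in the scalar theory, an assigned zero can thus be absent only through cancellation.

**Remark 4.5.** Theorem 4.1 fails on every set larger than $\overline{\mathbb D}$. Let $n\geq1$, $|a|>1$, $\alpha=1/\bar a$ and $b=(z-\alpha)/(1-\bar\alpha z)$. For $0<|c|<1$, the functions $(1+cb^n)/(1-cb^n)$ all lie in $\mathcal F((1-\bar\alpha z)^n)$. They all agree with $1$ to order $n$ at $\alpha$ and equal $-1$ at $a$.

**Remark 4.6.** The bound $N$ cannot be lowered in general: take $p=q=1$, $z_0=0$, $\Theta_1=1$, $\Theta_2=z^N$ and $S_0=z^N/2$. Nor can uniqueness be added to Theorem 4.4. For $z_0=\zeta_1=0$, $\Theta_1=1$, $\Theta_2=\operatorname{diag}(z,1)$ and $S_0=0$, every $S=(0,\ cz)$ with $|c|<1$ qualifies.

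## 5. Proofs for full matrix data

**Lemma 5.1.** *Let $\Delta$ be a Hermitian trigonometric polynomial of degree at most $n$ with $\Delta/\omega$ bounded on $\mathbb T$. Then, for every matrix function $G\in H^2$,*
$$\int\frac{\operatorname{tr}\big(\Delta\,\Re(\omega G)\big)}{|\omega|^2}=0.$$

*Proof.* Let $\tau=\prod_{k=0}^n(1-\bar z_kz)=z^{n+1}\omega^*$. The integrand is the real part of
$$z\operatorname{tr}\big((z^n\Delta/\tau)\,G\big).\tag{5.1}$$
The function $z^n\Delta/\tau$ has no poles in $\mathbb D$ and is bounded on $\mathbb T$. Hence (5.1) belongs to $H^2$ and vanishes at the origin. □

Apply the lemma with $\omega_\circ$ in place of $\omega$ and with $\Delta=vv^*$. It shows that (3.2) is unchanged when an element of $\omega_\circ\mathcal A^{\ell\times\ell}$ is added to $W$. In particular, positivity is necessary for an interpolant to exist.

**Lemma 5.2.** *If $(\omega,W)$ is positive, there is $c>0$ such that $\|\Gamma(R)\|\ge c\|R\|^2$ for all $R$ of degree at most $n$ and all data near $(\omega,W)$.*

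*Proof.* By homogeneity and continuity, it suffices to show that $\Gamma(R)=0$ implies $R=0$. Let $v$ and $y$ be corresponding columns of $R$ and $M$. Then $y\equiv Wv$ modulo $\omega$, and $\Re(v^*y)=0$.

If $x\in\mathbb T$ is a zero of $\omega$, then $v(x)^*\Re W(x)v(x)=0$, so $v(x)=y(x)=0$. Dividing $v$, $y$ and $\omega$ by $z-x$ preserves both relations. Repeating this, we reach $y=Wv+\omega_\circ g$ with $g$ a polynomial and $\deg v<\deg\omega_\circ$. As in (5.1), $\int v^*\omega_\circ g/|\omega_\circ|^2=0$. The integral (3.2) therefore vanishes, and $v=0$. □

**Proposition 5.3.** *For positive data and $\rho\in\mathfrak S$, the equation*
$$\Gamma(R)=|\rho|^2I\tag{5.2}$$
*has a solution $R\in\mathcal R$. For every such solution, $F=MR^{-1}$ is an interpolant with $\Re F=|\rho|^2(RR^*)^{-1}$.*

*Proof.* The last assertion follows from $F-W=(M-WR)R^{-1}$ and $\Re F=R^{-*}\Gamma(R)R^{-1}$.

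For existence we deform the data, as in [2, 6]. The polynomials $W_\lambda=(1-\lambda)I+\lambda W$ are positive for $0\le\lambda\le1$. Let $\Lambda$ be the set of $\lambda$ for which (5.2), with data $W_\lambda$, has a solution in $\mathcal R$. The choice $R=\rho I$ shows that $0\in\Lambda$. By Lemma A.1 and the implicit function theorem, $\Lambda$ is open in $[0,1]$.

Suppose that $\lambda_j\in\Lambda$ and $\lambda_j\to\lambda$. By Lemma 5.2, a subsequence of the corresponding solutions converges to a polynomial $R$ satisfying (5.2) for $W_\lambda$. This equation makes $R$ invertible on $\mathbb T$. By the argument principle $R$ is a unit, and then $R(0)>0$. Thus $\Lambda$ is closed, and $1\in\Lambda$. □

*Proof of Theorems 4.1 and 4.2.* Let $\Phi\in\mathcal S(W)$ and $Q\in\mathcal Q_+(W)$. We have $(Q_0\Phi/|\rho|^2-I)/\omega\in L^2$, and $d$ vanishes to second order at $I$. Since $\Phi$ is bounded and coercive, $\mathbb I(\Phi)$ is finite. The numerator in (4.2) equals
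$$\operatorname{tr}\big((Q-Q_0)(\Re W-|\rho|^2Q_0^{-1})\big)+|\rho|^2d(Q_0^{-1}Q),$$
which is $O(|\omega|^2)$. So $\mathbb J$ is finite, and it is strictly convex because $\log\det$ is strictly concave.

Subtracting the integrands gives
$$\mathbb J(Q)-\mathbb I(\Phi)=\int\frac{|\rho|^2}{|\omega|^2}\,d\!\left(\frac{Q\Phi}{|\rho|^2}\right)-\int\frac{\operatorname{tr}\big((Q-Q_0)(\Phi-\Re W)\big)}{|\omega|^2}.$$
The last integral vanishes by Lemma 5.1. Hence
$$\mathbb I(\Phi)\le\mathbb J(Q),\quad\text{with equality if and only if }\Phi=|\rho|^2Q^{-1}.\tag{5.3}$$

Proposition 5.3 supplies an interpolant in $\mathcal F(\rho)$. Any such interpolant gives a pair $(\Phi,Q)\in\mathcal S(W)\times\mathcal Q_+(W)$ with equality in (5.3). Its $\Phi$ is therefore the unique maximizer of $\mathbb I$, and its $Q$ is the unique minimizer of $\mathbb J$. Two interpolants with the same $\Phi$ differ by a constant that vanishes at $z_0$, so $F$ is unique. Since $RR^*=\hat Q$ determines $R\in\mathcal R$, the solution of (5.2) is unique as well. Conjugating coefficients proves the assertion about real data.

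Equation (5.2) is polynomial in the real and imaginary parts of the coefficients of $R$, $\omega$, $W$ and $\rho$. Analytic dependence thus follows from uniqueness, Lemma A.1 and the analytic implicit function theorem.

Finally, use $Q$ and the skew-Hermitian part of $F(0)$ as coordinates on $\mathcal F(\rho)$. The map $F\mapsto W$ is smooth, as one sees by moving the contour in the Herglotz integral slightly outside $\mathbb T$. We have shown that it is a bijection onto the positive $W$ and that its inverse is smooth. □

Theorem 4.3 is proved in Appendix B.

## 6. Proof for tangential data

We replace each left condition by a right condition at the same point, in an unknown direction. We then solve simultaneously for these directions and for a denominator of $S$. The use of a topological degree for such existence questions goes back to [9, 10]. We need the following form of the homotopy invariance of the mod 2 intersection number [12, Chapter 5].

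**Homotopy principle.** *Let $s_\lambda$, $0\le\lambda\le1$, be a continuous family of sections of a smooth real vector bundle over a manifold without boundary, with rank equal to the dimension of the manifold. Suppose that $\{(\lambda,x):s_\lambda(x)=0\}$ is compact. If $s_0$ is smooth and has exactly one zero, and this zero is nondegenerate, then $s_1$ has a zero.*

**6.1. A family of one-sided problems.** For a scalar function $\gamma$ and an orthogonal projection $\pi$ of rank one, write $[\gamma,\pi]=I-\pi+\gamma\pi$. If $\Theta_2(a)\pi=0$, then $\Theta_2[z-a,\pi]^{-1}$ is a polynomial. We repeat this step, proceed likewise on the left of $\Theta_1$, and absorb the remaining units into $\mathcal A^{p\times q}$. Thus we may assume that
$$\Theta_1=l_1\cdots l_k,\qquad\Theta_2=r_{k+1}\cdots r_N,$$
$$l_j=[z-a_j,\,y_jy_j^*],\qquad r_j=[z-a_j,\,\pi_j],$$
where $a_j\in\overline{\mathbb D}$ and the $y_j\in\mathbb C^p$ are unit vectors.

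Let $\mathbb P$ be the compact manifold of rank-one orthogonal projections on $\mathbb C^q$. For $\pi=(\pi_1,\dots,\pi_k)\in\mathbb P^k$, define $r_j=[z-a_j,\pi_j]$ also for $j\le k$, and put
$$\Theta_\pi=r_1\cdots r_N,\qquad\vartheta=\det\Theta_\pi=\prod_{j=1}^N(z-a_j).$$

Let $\mathcal P$ be the ring of proper rational functions with all poles in $\overline{\mathbb D}$. Every rational $f$ is uniquely the sum of an element of $\mathcal A$ and a strictly proper element $f_-$ of $\mathcal P$. Define
$$\mathcal V_\pi=\{v\in\mathcal P^q:\Theta_\pi v\in\mathcal A^q\}.$$
This space contains the constants. Its strictly proper part is isomorphic to $\Theta_\pi^{-1}\mathcal A^q/\mathcal A^q$, which has dimension $N$. Hence $\dim_{\mathbb C}\mathcal V_\pi=N+q$. Its elements are the $x/\vartheta$ with $x$ a polynomial of degree at most $N$ and $\Theta_\pi x\equiv0$ modulo $\vartheta$. These linear equations are smooth in $\pi$ and have constant rank, so the $\mathcal V_\pi$ form a smooth vector bundle.

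Let $\mathcal X$ be the set of pairs $(\pi,D)$ such that $D$ is a $q\times q$ matrix with columns in $\mathcal V_\pi$, the product $\Theta_\pi D$ is a unit, and $D(z_*)>0$. Here $z_*\in\mathbb D$ is a fixed point different from all $a_j$. Then $\mathcal X$ is open in a real vector bundle over $\mathbb P^k$ of rank
$$m=2q(N+q)-q^2.$$
On $\mathcal X$ define
$$E=(z-z_0)\Big(\frac{S_0D}{z-z_0}\Big)_-\in\mathcal P^{p\times q},\qquad S=ED^{-1}.$$
Since $E-S_0D\in(z-z_0)\mathcal A^{p\times q}$ and $D^{-1}=(\Theta_\pi D)^{-1}\Theta_\pi$, we have
$$S-S_0\in(z-z_0)\mathcal A^{p\times q}\Theta_\pi.\tag{6.1}$$

**6.2. A candidate spectral factor.** The following construction adapts Potapov's extraction of elementary factors [14]. It is also akin to Varga's method of pole assignment [17].

Let $\gamma_j=c_j(z-a_j)/(1-\bar\zeta_jz)$, with $c_j$ chosen so that $\gamma_j(z_*)=1$. Starting from $V_0=(\Theta_\pi D)^{-1}$, set
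$$V_j=t_j^{-1}V_{j-1}r_j,\qquad t_j=[\gamma_j,\pi_j'],\qquad j=1,\dots,N,\tag{6.2}$$
where $\pi_j'\in\mathbb P$ has kernel $V_{j-1}(a_j)\ker\pi_j$. This choice removes the pole at $a_j$. Since $\det V_j=c_j^{-1}(1-\bar\zeta_jz)\det V_{j-1}$, every $V_j$ is a unit. Put $V=V_N$ and $\sigma=(t_1\cdots t_N)^{-1}$. Then
$$V=\sigma D^{-1},\qquad\sigma\in\mathcal P^{q\times q},\qquad\sigma(z_*)=I.$$
Because the projections are orthogonal, we have a bound independent of $(\pi,D)$:
$$\|\sigma(z)\|\le\prod_{j=1}^N\max\big(1,|\gamma_j(z)|^{-1}\big).\tag{6.3}$$

The recursion is reversible. Evaluating $t_jV_j=V_{j-1}r_j$ at $a_j$ shows that $\pi_j'$ has range $V_j(a_j)\operatorname{ran}\pi_j$. Conversely, given any unit $V_j$, this rule for $\pi_j'$ makes $V_{j-1}=t_jV_jr_j^{-1}$ a unit, from which (6.2) recovers $V_j$. Both directions take smooth families to smooth families.

**6.3. The factorization equation.** Consider the space of rows
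$$\mathcal H_D=\{f\in\mathcal A^{1\times q}:fD\in\mathcal P^{1\times q}\}.$$
Multiplication by $D$ identifies it with $\{\varphi\in\mathcal P^{1\times q}:\varphi D^{-1}\in\mathcal A^{1\times q}\}$. Now $D^{-1}$ is a matrix over $\mathcal A$ whose determinant is $\vartheta$ times a unit. The argument of Section 6.1 therefore shows that the $\mathcal H_D$ form a smooth bundle of complex rank $N+q$.

The space $\mathcal H_D$ contains the constants and the rows of $S$ and $V$. It is invariant under the backward shift $Bf=(f-f(0))/z$, since $(Bf)D=(fD-f(0)D)/z$.

Let $\mathcal E_0$ be the bundle over $\mathcal X$ of $q\times q$ matrices with rows in $\mathcal H_D$ and Hermitian value at the origin. Its real rank is $m$. Let $P_+$ be the orthogonal projection onto $H^2$. For $G=\sum_{i\ge0} G_iz^i$ over $\mathcal A$, we have $P_+(G^*G)=\sum_{i\ge0} G_i^*B^iG$. Hence
$$h_\lambda=P_+(\lambda^2S^*S+V^*V-I),\qquad0\le\lambda\le1,$$
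is a smooth family of sections of $\mathcal E_0$. It vanishes exactly when $\lambda^2S^*S+V^*V=I$, that is, when
$$D^*D-\lambda^2E^*E=\sigma^*\sigma.\tag{6.4}$$

**Lemma 6.1.** *The zero set of $h$ in $[0,1]\times\mathcal X$ is compact.*

*Proof.* Take a sequence of zeros along which $\lambda$ and $\pi$ converge. We measure $D$ by the norm of the coefficients of $\vartheta D$.

Suppose that $\|D\|\to\infty$ along a subsequence. Divide (6.4) by $\|D\|^2$, use (6.3) and the linearity of $D\mapsto E$, and pass to a limit $D_\infty\ne0$. Let $v$ be a nonzero column of $D_\infty/(z-z_0)$. It is a strictly proper element of $\mathcal P^q$, and
$$|v|=\lambda\,|(S_0v)_-|\quad\text{almost everywhere on }\mathbb T.$$
Put $\kappa=\|S_0\|_\infty<1$. Since $(S_0v)_--S_0v$ is bounded on $\mathbb T$, so is $(1-\kappa)|v|$. Thus $v$ has no poles on $\mathbb T$. Then $(S_0v)_-$ is the orthogonal projection of $S_0v$ onto $(H^2)^\perp$, and $\|v\|_2\le\kappa\|v\|_2$. This is a contradiction.

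We may therefore assume that $D$ converges. By (6.4), $|\det D|\ge|\det\sigma|$ on $\mathbb T$, so
$$|\det(\Theta_\pi D)|\ge\prod_j|c_j|^{-1}|1-\bar\zeta_jz|>0\quad\text{on }\mathbb T.$$
This inequality persists in the limit. By the argument principle, the limit of the polynomials $\Theta_\pi D$ is a unit. The limit of $D(z_*)$ is then invertible, hence positive definite. □

**Lemma 6.2.** *For each $\pi$, the equation $h_0(\pi,D)=0$ has exactly one solution. The derivative of $h_0$ with respect to $D$ is nonsingular there.*

*Proof.* If $h_0=0$, the unit $V$ is unitary on $\mathbb T$, hence constant. Since $V(z_*)=D(z_*)^{-1}>0$, we get $V=I$. Reversing (6.2) from $V_N=I$ determines $V_0$, and hence $D=(V_0\Theta_\pi)^{-1}=\sigma$. This $D$ does give a point of $\mathcal X$: it is a matrix over $\mathcal P$, the product $\Theta_\pi D=V_0^{-1}$ is a unit, and $D(z_*)=I$.

Let $\delta D$ lie in the kernel of the derivative. Then $\delta V+\delta V^*=0$, so $\delta V$ is a skew-Hermitian constant. But $\delta V(z_*)=-\delta D(z_*)$ is Hermitian, so $\delta V=0$. Differentiating the reverse recursion gives $\delta D=0$. □

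**6.4. Recovering the left conditions.** For $0\le j\le k$, put
$$\mathcal M_j=(z-z_0)\,l_1\cdots l_j\,\mathcal A^{p\times q}\,r_{j+1}\cdots r_N.$$
Let $\mathcal X_j$ be the set of points of $\mathcal X$ at which $S-S_0\in\mathcal M_i$ for all $i\le j$. By (6.1), $\mathcal X_0=\mathcal X$. On $\mathcal X_k$, condition (3.3) holds.

On $\mathcal X_{j-1}$, the function
$$G_j=(z-z_0)^{-1}(l_1\cdots l_{j-1})^{-1}(S-S_0)(r_{j+1}\cdots r_N)^{-1}$$
belongs to $\mathcal A^{p\times q}r_j$. The row $g_j=y_j^*G_j(a_j)$ therefore satisfies $g_j\pi_j=0$. It is continuous on $\mathcal X_{j-1}$, by Cauchy's formula on a small circle about $a_j$. Moreover, $g_j=0$ if and only if $G_j\in l_j\mathcal A^{p\times q}$. Thus $\mathcal X_j$ is the zero set of $g_j$ in $\mathcal X_{j-1}$, and by induction every $\mathcal X_j$ is closed.

Let $\mathcal E_j$ be the bundle over $\mathcal X$ of rows $g\in\mathbb C^{1\times q}$ with $g\pi_j=0$. Its real rank is $2(q-1)=\dim\mathbb P$. Extend $g_j$ to $\mathcal X$ by Tietze's theorem and multiply on the right by $I-\pi_j$. This gives a continuous section of $\mathcal E_j$, still denoted $g_j$. By induction on $j$, every common zero of $g_1,\dots,g_k$ lies in $\mathcal X_k$.

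*Proof of Theorem 4.4.* The bundle $\mathcal E_0\oplus\cdots\oplus\mathcal E_k$ has rank $\dim\mathcal X$. Fix a unit vector $e\in\mathbb C^q$, and consider the sections
$$s_\lambda=\Big(h_\lambda,\ \big(\lambda g_j+(1-\lambda)e^*(I-\pi_j)\big)_{j=1}^k\Big).$$
Their total zero set is compact by Lemma 6.1.

The section $e^*(I-\pi_j)$ vanishes only at $\pi_j=ee^*$. Its derivative there sends the tangent vector $we^*+ew^*$, with $w\perp e$, to $-w^*$, and so is nonsingular. By Lemma 6.2, $s_0$ has exactly one zero, and its derivative at that zero is block triangular with nonsingular diagonal blocks. The homotopy principle now gives a zero of $s_1$. At this zero, (3.3) and assertion 1 hold.

Let $G=\begin{bmatrix}S\\V\end{bmatrix}$. Its McMillan degree is the rank of its Hankel matrix, which is the dimension of the span of the rows of $B^iG$, $i\ge1$. This span lies in $B\mathcal H_D$. That space has dimension $N$, because the kernel of $B$ consists of the constants. This proves assertion 2.

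The function $V^{-1}=Dt_1\cdots t_N$ has no poles in $\overline{\mathbb D}$, and $D$ has none elsewhere, including at infinity. Each $t_j$ has McMillan degree one, with its pole at $1/\bar\zeta_j$. Pole multiplicities are subadditive under products, so assertion 3 follows.

Finally, put $\chi=c\,\vartheta\det D=c\det(\Theta_\pi D)$, where $c=\prod_j c_j$. The formula for $\det V$ follows from (6.2). The functions $\chi$, $\chi S=c\vartheta E\operatorname{adj}D$ and $\chi V=c\vartheta\sigma\operatorname{adj}D$ have entries in $\mathcal A\cap\vartheta\mathcal P$, and so are polynomials of degree at most $N$. This proves assertion 4. □

## 7. An application to the displacement of boundary points

In [3], boundary points are moved slightly into the disc. Theorem 4.2 justifies this for fixed $\rho\in\mathfrak S$ and fixed $W$: the error in the interpolant is at most of the order of the displacement. The central solution behaves differently, because its spectral zeros move with the points.

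For example, let $\ell=n=1$ and prescribe $F(0)=1$ and $F(r)=(1+c)/(1-c)$, where $0<|c|<r\le1$. For $\rho=1$, the interpolant is
$$F(z)=\frac{r+cz}{r-cz},$$
which is regular up to and including $r=1$. The central solution corresponds to $\rho=1-rz$. By Theorem 4.3, its polynomials $R$ and $M$ both tend to $1-z$ as $r\to1$. It therefore tends to the constant $1$ in $\mathbb D$, and the boundary condition is lost.

## 8. Conclusions

For positive full matrix data, the parameterization by a scalar numerator and its convex duality theory hold throughout the closed disc. For two-sided tangential data in the closed disc that admit a strictly contractive rational solution, the spectral zeros can be assigned individually within the degree bound $N$. The proof of the latter result is topological. It supplies no convex program, and it does not show that real data admit a real interpolant with given self-conjugate spectral zeros. We leave these two questions open.

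## Appendix A. Nonsingularity of the derivative of $\Gamma$

**Lemma A.1.** *If $\rho\in\mathfrak S$ and $R\in\mathcal R$ satisfies (5.2), then the derivative of $\Gamma$ at $R$ is nonsingular.*

*Proof.* The polynomials $\delta R$ of degree at most $n$ with $\delta R(0)$ Hermitian form a real space of dimension $(2n+1)\ell^2$. So do the Hermitian trigonometric polynomials of degree at most $n$. It suffices to prove injectivity.

Suppose that $\delta\Gamma=0$. Put $Q=RR^*$ and $\Delta=\delta R\,R^*+R\,\delta R^*$. The function $F=MR^{-1}$ satisfies (3.1) for every $R\in\mathcal R$, so $\delta F\in\omega\mathcal A^{\ell\times\ell}$. Differentiating $\Re F=R^{-*}\Gamma(R)R^{-1}$ gives
$$\Re\,\delta F=-|\rho|^2Q^{-1}\Delta Q^{-1}.$$
In particular, $\Delta/\omega$ is bounded on $\mathbb T$. Lemma 5.1 now yields
$$\int\frac{|\rho|^2}{|\omega|^2}\operatorname{tr}(\Delta Q^{-1}\Delta Q^{-1})=0,$$
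so $\Delta=0$. Then $X=R^{-1}\delta R$ satisfies $X+X^*=0$ and is a skew-Hermitian constant. Since $\delta R(0)=R(0)X$ is Hermitian, $R(0)X+XR(0)=0$. As $R(0)>0$, this forces $X=0$. □

## Appendix B. Spectral zeros on the circle

We prove Theorem 4.3. For scalar functions and interior points, uniqueness with such zeros is due to Georgiou [11].

*Existence.* Solve (5.2) for $\rho(rz)$ and let $r\uparrow1$. By Lemma 5.2, the solutions have a limit point $R$, which satisfies property 2. This makes $R$ invertible wherever $\rho\ne0$ on $\mathbb T$. Hurwitz's theorem then gives property 1, and property 3 passes to the limit. The interpolation conditions hold at every $z_k$ where $R$ is invertible. Once uniqueness is known, the same compactness argument proves continuity.

*Uniqueness.* If $\rho$ and $\omega$ have a common zero $x$, then $x\in\mathbb T$ and $R(x)^*\Re W(x)R(x)=0$. Hence $R(x)=M(x)=0$. Dividing $R$, $M$ and $\rho$ by $1-\bar xz$, and $\omega$ by $z-x$, lowers $n$ by one and preserves positivity. We may thus assume that there is no common zero.

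Let $R_1,R_2$ be two solutions, with associated functions $F_1,F_2$. Put $Q_i=R_iR_i^*$ and $\Delta=Q_2-Q_1$. Both $F_i$ are analytic and interpolate at all $z_k$, and $\Re F_i=|\rho|^2Q_i^{-1}$. Hence $\Delta/\omega$ is bounded on $\mathbb T$. By (5.1), the rational function
$$f=\frac{\operatorname{tr}\big(\Delta(F_1-F_2)\big)}{\omega\omega^*}$$
is analytic in $\mathbb D$ and at all $z_k$, and $f(0)=0$. Almost everywhere on $\mathbb T$,
$$\operatorname{Re}f=\frac{|\rho|^2}{|\omega|^2}\operatorname{tr}(\Delta Q_1^{-1}\Delta Q_2^{-1})\ge0.$$

Let $x\in\mathbb T$ be a pole of $F_1$ or $F_2$. By property 3 and the Herglotz representation, $F_i-\mu_i\frac{x+z}{x-z}$ is analytic at $x$ for some matrix $\mu_i\ge0$. Since $F_iR_i$ is a polynomial, $\mu_iQ_i(x)=0$. Hence $f-\beta_x\frac{x+z}{x-z}$ is analytic at $x$, where
$$\beta_x=\frac{\operatorname{tr}\big(Q_2(x)\mu_1+Q_1(x)\mu_2\big)}{|\omega(x)|^2}\ge0.$$
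The mean value property gives $0=f(0)=\int\operatorname{Re}f+\sum_x\beta_x$. All terms are nonnegative, so $\Delta=0$.

The rational function $R_1^{-1}R_2$ is therefore unitary on $\mathbb T$, and it is analytic and invertible in $\mathbb D$. It is thus constant, and the conditions $R_i(0)>0$ give $R_1=R_2$. □
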